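# Safe Early Stopping of Soft Projections by Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the soft-projection method for label ranking may be stopped. Shalev-Shwartz and Singer observed that its dual objective nearly stops increasing after about as many iterations as there are examples, and they proposed early stopping. We analyze the version that draws a fresh random order in every pass. Assume $m$ i.i.d. examples with bounded instances, bounded feedback and one preference graph each, and a risk minimizer of bounded norm. For a suitable regularization parameter, the *worst* iterate after the first pass has expected excess risk $O(1/\sqrt m)$, up to logarithms of $m$ and of the number of labels. Every stopping rule that waits for one pass inherits this guarantee. If a single random order is reused, the guarantee fails.

The proof rests on two results for arbitrary training sets and non-negative convex Lipschitz losses. First, the expected dual increase over two passes bounds the expected duality gap. As a consequence, reshuffled dual coordinate ascent attains the known iteration bounds of independent sampling up to absolute constants. Second, the duality gap can be controlled at all later iterations simultaneously, without averaging.

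## 1. Introduction

Consider a service that ranks topics for incoming documents and retrains its ranker every night. Training ends when time runs out or when the objective seems to have stopped moving, and the weights then in memory are deployed. The designer of this service needs a guarantee for the current weights, at a time that may depend on the whole run.

Shalev-Shwartz and Singer (2006) train label rankers by repeated soft projections, each of which maximizes the dual objective over the variables of one example. They proved convergence, without a rate, for a greedy choice of examples. Their last experiment raised three issues. The dual increase collapses after about $m$ iterations, where $m$ is the number of examples. It then becomes much smaller than the duality gap, which casts doubt on it as a measure of convergence. Finally, the collapse suggests stopping early, provided that generalization does not suffer.

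We address these issues for *reshuffling*, in which every pass visits the examples in a new uniformly random order. This order is also used by the dual solver of Hsieh et al. (2008). To summarize our results, write the objective as $\frac\lambda2\|\mathbf w\|^2+\frac1m\sum_i\ell_i(\mathbf w)$, with non-negative convex $1$-Lipschitz losses satisfying $\ell_i(\mathbf 0)\le1$.

1. **The dual increase bounds the gap.** The expected increase over two passes bounds the expected duality gap of a randomly chosen iterate (Thm. 4). Hence
$$O\big(m\log(2+\lambda m)+1/(\lambda\varepsilon)\big)$$
iterations give expected gap $\varepsilon$ on every training set. This is the bound that Shalev-Shwartz and Zhang (2013) proved for independent sampling. Their bound for smooth losses carries over as well.

2. **The gap stays small.** After $O(\log(2+\lambda m))$ passes, the expected supremum of the gap over all remaining iterations is $O(\log^2(2m)/(\lambda m))$ (Thm. 8).

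3. **One pass makes stopping safe.** Take i.i.d. label ranking examples with $k$ labels, bounded feedback, one graph each and $\|\mathbf x\|\le R$. If the risk has a minimizer of norm at most $B$, then for a suitable $\lambda$ the worst iterate after the first pass has expected excess risk
$$O\big(BR\log(2m)\sqrt{\log(2mk)/m}\big)$$
(Thm. 11). If one random order is reused, the risk can be zero after the first pass and at the optimum, yet approach $1/8$ in between (Thm. 12).

Sec. 2 gives the setting and reviews earlier work. Sec. 3 relates the dual increase to the duality gap, and Sec. 4 passes from a random iterate to all iterates. Sec. 5 treats generalization and Sec. 6 lists what remains open.

## 2. Problem Setting

Vectors are written in bold face, $[m]=\{1,\dots,m\}$ and $(a)_+=\max\{0,a\}$. Logarithms are to base 2. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences. For a random vector $X$ we write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

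An example consists of a non-zero instance $\mathbf x\in\mathbb R^n$, a feedback vector $\boldsymbol\gamma\in\mathbb R^k$, and a non-empty set $E$ of pairs $(r,s)$ with $\gamma_r>\gamma_s$. The loss of a ranker $\mathbf w=(\mathbf w^1,\dots,\mathbf w^k)\in\mathbb R^{nk}$ is

$$\ell(\mathbf w)=\max_{(r,s)\in E}\big(\gamma_r-\gamma_s-\mathbf w^r\cdot\mathbf x+\mathbf w^s\cdot\mathbf x\big)_+ . \tag{1}$$

Its minimum is zero. Given $m$ examples and $C>0$, we put $f_i=C\ell_i$ and minimize

$$P(\mathbf w)=\tfrac12\|\mathbf w\|^2+\sum_{i=1}^m f_i(\mathbf w). \tag{2}$$

The objective of Sec. 1 is $\lambda P$, with $\lambda=1/(Cm)$. If all instances have norm at most $R$, each $f_i$ is $\rho$-Lipschitz with $\rho=\sqrt2\,CR$.

Until Sec. 5 we assume only that the $f_i$ are non-negative, convex and $\rho$-Lipschitz on a Euclidean space. This covers several weighted sub-graphs per example, by using one $f_i$ per sub-graph. It also covers kernels, since a run stays in a finite-dimensional subspace.

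The algorithm is given in Fig. 1. When $E$ is complete bipartite, its minimization step is the SOPOPO procedure of Shalev-Shwartz and Singer (2006).

> **Initialize:** $\mathbf a_1=\dots=\mathbf a_m=\mathbf 0$ and $\mathbf w=\mathbf 0$
>
> **Loop:** draw a new uniform permutation $\pi$ of $[m]$. For $i=\pi(1),\dots,\pi(m)$:
>
> - $\mathbf u\leftarrow\mathbf w-\mathbf a_i$
> - $\mathbf w\leftarrow\operatorname{argmin}_{\mathbf v}\ \frac12\|\mathbf v-\mathbf u\|^2+f_i(\mathbf v)$
> - $\mathbf a_i\leftarrow\mathbf w-\mathbf u$

*Figure 1: Soft projections with reshuffling.*

The algorithm maintains $\mathbf w=\sum_i\mathbf a_i$. The dual objective is

$$D(\mathbf a)=\sum_i\phi_i(\mathbf a_i)-\tfrac12\Big\|\sum_i\mathbf a_i\Big\|^2,\qquad \phi_i(\mathbf b)=\inf_{\mathbf v}\,\big(f_i(\mathbf v)+\mathbf b\cdot\mathbf v\big).$$

In label ranking, $\mathbf a_i$ is the contribution of the $i$th example's multipliers to the weights. By linear programming duality, the values of $D$ along a run are those of the usual dual.

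We call $\mathbf a$ *feasible* if $D(\mathbf a)$ is finite. Feasibility forces $\|\mathbf a_i\|\le\rho$, so the functions

$$h_i(\mathbf v)=f_i(\mathbf v)+\mathbf a_i\cdot\mathbf v-\phi_i(\mathbf a_i)$$

are non-negative, convex and $M$-Lipschitz, where $M=2\rho$. Expanding the square gives, for every $\mathbf v$,

$$P(\mathbf v)-D(\mathbf a)=\sum_i h_i(\mathbf v)+\tfrac12\|\mathbf v-\mathbf w\|^2 . \tag{3}$$

Let $\mathbf w^\star$ minimize $P$. By optimality it is a sum of vectors $\mathbf a_i\in-\partial f_i(\mathbf w^\star)$. Hence $\|\mathbf w^\star\|\le m\rho$, and Eq. (3) shows that $\max D=P(\mathbf w^\star)$.

We denote the weights and the dual value after $t$ iterations by $\mathbf w_t$ and $D_t$, and we put

$$\epsilon_t=P(\mathbf w^\star)-D_t,\qquad \mathrm{Gap}_t=P(\mathbf w_t)-D_t .$$

Eq. (3) with $\mathbf v=\mathbf w^\star$ gives

$$\|\mathbf w_t-\mathbf w^\star\|^2\le2\epsilon_t . \tag{4}$$

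**Related Work** The closest work is that of Shalev-Shwartz and Zhang (2013), who analyze the same update with independently sampled examples. For Lipschitz losses their gap bound concerns an averaged or randomly chosen iterate. They describe the reshuffled algorithm under the name SDCA-Perm, but their analysis does not cover it.

Classical linear rates for deterministic orders involve data-dependent error-bound constants (Luo and Tseng, 1992; Wang and Lin, 2014). See Gladin and Ibodova (2026) for a recent study of the cyclic order on SVM duals. Reshuffled coordinate descent has been analyzed for unconstrained quadratics, with a dependence on the largest eigenvalue (Oswald and Zhou, 2017) or for structured matrices (Lee and Wright, 2019; Kim et al., 2025). We know of no earlier proof of Corollary 5, or of a bound for dual ascent that is uniform in time as in Thm. 8.

We borrow several ideas. Non-expansive updates yield stability (Hardt et al., 2016), and the loss itself can bound the effect of one example (Lei and Ying, 2020). Stability has been used to handle sampling without replacement by Nagaraj et al. (2019) and Sherman et al. (2021), and for products of projections by Evron et al. (2025). Multi-scale arguments for the last iterate of stochastic gradient descent appear in Shamir and Zhang (2013), Harvey et al. (2019) and Jain et al. (2019). The first pass of Fig. 1 is a passive-aggressive algorithm (Crammer et al., 2006), and Proposition 9 is a short application of the primal-dual view of Shalev-Shwartz and Singer (2007).

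## 3. The Dual Increase and the Duality Gap

Under independent sampling, the expected increase in one iteration is an average over all examples. Under reshuffling it is an average over the unvisited examples only. Our derivation removes this obstacle in two steps, one for each term on the right of Eq. (3). We first show that the visited examples cannot hide much potential increase. We then show that a pass with a small increase limits the movement of the weights early in the next pass.

### 3.1 A pass as a product of fixed maps

Define

$$e_i(\mathbf v)=\min_{\mathbf y}\ h_i(\mathbf y)+\tfrac12\|\mathbf y-\mathbf v\|^2,$$

and let $T_i\mathbf v$ be the minimizer. An iteration on example $i$ replaces $\mathbf w$ by $T_i\mathbf w$.

The new $\mathbf a_i$ belongs to $-\partial f_i(T_i\mathbf w)$, so the new $h_i$ vanishes at $T_i\mathbf w$. Applying Eq. (3) at $\mathbf v=T_i\mathbf w$ before and after the iteration shows that *the dual increase is exactly $e_i(\mathbf w)$*. In particular, $\epsilon_t$ is non-increasing.

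Within a pass, $\mathbf a_i$ does not change until example $i$ is visited. We may therefore compute $h_i,e_i,T_i$ at the start of the pass and keep them fixed. The iterates of the pass are then

$$\mathbf v_0=\mathbf w,\qquad \mathbf v_t=T_{\pi(t)}\mathbf v_{t-1}.$$

We need the following standard facts, which are proved in Appendix A.

**Lemma 1** *Each $T_i$ is non-expansive. Dropping the index $i$, for all $\mathbf v,\mathbf z$:*

*(a) $\|T\mathbf v-\mathbf v\|^2\le2e(\mathbf v)$.*

*(b) $e(\mathbf v)\le2e(\mathbf z)+\|\mathbf v-\mathbf z\|^2$.*

*(c) $\|T\mathbf v-\mathbf z\|^2\le\|\mathbf v-\mathbf z\|^2+2e(\mathbf z)$.*

*(d) If $h$ is $M$-Lipschitz, then $\|T\mathbf v-\mathbf v\|\le M$ and $h(\mathbf v)\le e(\mathbf v)+M\sqrt{2e(\mathbf v)}$.*

*(e) If $h$ has a $\beta$-Lipschitz gradient, then $h(\mathbf v)\le(2+\beta)e(\mathbf v)$.*

### 3.2 The visited examples

Put $\mathcal E(\mathbf v)=\sum_i e_i(\mathbf v)$.

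**Lemma 2** *Let $G_1$ be the expected dual increase in one pass from a given feasible point. Then*

$$\frac1m\sum_{t=0}^{m-1}\mathbb E\,\mathcal E(\mathbf v_t)\le3G_1 .$$

**Proof** Let $g_t=\mathbb E\,e_{\pi(t)}(\mathbf v_{t-1})$, so that $G_1=\sum_{t=1}^m g_t$, and put $g_0=0$. For $s>t$, symmetry gives $\mathbb E\,e_{\pi(s)}(\mathbf v_t)=g_{t+1}$.

For $s\le t$, let $\tilde{\mathbf v}$ be the result of the first $t$ maps with the $s$th one omitted. Non-expansiveness and Lemma 1(a) give

$$\|\mathbf v_t-\tilde{\mathbf v}\|^2\le\|\mathbf v_s-\mathbf v_{s-1}\|^2\le2e_{\pi(s)}(\mathbf v_{s-1}).$$

Moving the $s$th entry of $\pi$ to position $t$ preserves the uniform distribution. Thus $(\pi(s),\tilde{\mathbf v})$ has the same law as $(\pi(t),\mathbf v_{t-1})$. By Lemma 1(b), $\mathbb E\,e_{\pi(s)}(\mathbf v_t)\le2g_t+2g_s$. Altogether,

$$\mathbb E\,\mathcal E(\mathbf v_t)\le(m-t)g_{t+1}+2t\,g_t+2\sum_{s\le t}g_s .$$

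After summing over $t$, the coefficient of $g_j$ is at most $(m-j+1)+2j+2(m-j)\le3m$. ∎

### 3.3 The start of the next pass

Now run a second pass, and mark its objects with a prime. It starts from $\mathbf a'$ and $\mathbf w'=\mathbf v_m$, and its iterates are $\mathbf v'_t$. Let $\epsilon_0$ be the dual error before the first of the two passes.

**Lemma 3** *For every integer $0\le t\le m/8$,*

$$\tfrac12\,\mathbb E\|\mathbf v'_t-\mathbf w'\|^2\le\tfrac12\epsilon_0+36G_1 .$$

**Proof** Put $\boldsymbol\delta_i=\mathbf a'_i-\mathbf a_i$. These vectors are the steps of the first pass. Hence $\sum_i\boldsymbol\delta_i=\mathbf w'-\mathbf w$, and Lemma 1(a) gives $\mathbb E\sum_i\|\boldsymbol\delta_i\|^2\le2G_1$. Let $d=\|\mathbf w'-\mathbf w\|_{L^2}$. By Eq. (4), $d^2\le8\epsilon_0$.

By Lemma 2 there is a deterministic index $s$ such that $\mathbf z=\mathbf v_s$ satisfies $\mathbb E\,\mathcal E(\mathbf z)\le3G_1$. Applying Lemma 1(c) to the remaining steps of the first pass gives

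$$\mathbb E\|\mathbf w'-\mathbf z\|^2\le2\,\mathbb E\,\mathcal E(\mathbf z)\le6G_1 . \tag{5}$$

The difference $h'_i-h_i$ is affine with gradient $\boldsymbol\delta_i$, so $T'_i\mathbf v=T_i(\mathbf v-\boldsymbol\delta_i)$. We can thus apply Lemma 1(c) to the second pass using the *old* functions:

$$\|\mathbf v'_t-\mathbf z\|^2\le\|\mathbf v'_{t-1}-\mathbf z-\boldsymbol\delta_{\pi'(t)}\|^2+2e_{\pi'(t)}(\mathbf z). \tag{6}$$

Given the past, the mean of $\boldsymbol\delta_{\pi'(t)}$ is the average $\boldsymbol\mu_t$ of $\boldsymbol\delta_i$ over the unvisited indices. Given the first pass, these indices form a uniform subset of size $m-t+1\ge m/2$. The variance of such an average is at most $\frac{2}{m^2}\sum_i\|\boldsymbol\delta_i\|^2$. Therefore

$$\|\boldsymbol\mu_t\|_{L^2}\le\big(d+2\sqrt{G_1}\big)/m .$$

Let $x_t=\|\mathbf v'_t-\mathbf z\|_{L^2}$. Since $\pi'(t)$ is uniform given the first pass, Eq. (6) and the Cauchy–Schwarz inequality yield

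$$x_t^2\le x_{t-1}^2+\frac{2x_{t-1}(d+2\sqrt{G_1})}{m}+\frac{8G_1}{m}.$$

Let $X=\max_{t\le m/8}x_t$. Summing and using Eq. (5), we get $X^2\le7G_1+\frac14X(d+2\sqrt{G_1})$. Hence $X\le d/4+(\frac12+\sqrt7)\sqrt{G_1}$.

Another use of Eq. (5) gives $\|\mathbf v'_t-\mathbf w'\|_{L^2}\le d/4+6\sqrt{G_1}$. Half the square of this bound is at most $d^2/16+36G_1$. ∎

### 3.4 Combining the two passes

**Theorem 4** *Run two reshuffled passes from any feasible point, and let $G$ be their expected total dual increase. Let $\tau$ be uniform on $\{m,\dots,m+\lfloor m/8\rfloor\}$ and independent of the run. Then*

$$\max\{\epsilon_0,\ \mathbb E\,\mathrm{Gap}_\tau\}\le74G+28\rho\sqrt{mG}.$$

*If the Lipschitz assumption is replaced by the assumption that each $f_i$ has a $\beta$-Lipschitz gradient, the bound is $48(2+\beta)G$.*

**Proof** Split $G=G_1+G_2$ between the two passes. Put $Q=\mathbb E P(\mathbf w_\tau)-D_0$, which bounds both quantities on the left. Eq. (3) at $\mathbf a'$ and Lemma 3 give

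$$Q\le G_1+\mathbb E\sum_i h'_i(\mathbf w_\tau)+\tfrac12\epsilon_0+36G_1 .$$

Since $\epsilon_0\le Q$, it follows that

$$Q\le74G_1+2\,\mathbb E\sum_i h'_i(\mathbf w_\tau). \tag{7}$$

The index $\tau$ takes at least $m/8$ values. Lemma 2, applied conditionally to the second pass, thus gives $\mathbb E\,\mathcal E'(\mathbf w_\tau)\le24G_2$. By Lemma 1(d) and Cauchy–Schwarz,

$$\mathbb E\sum_i h'_i(\mathbf w_\tau)\le24G_2+2\rho\sqrt{48mG_2}\le24G_2+14\rho\sqrt{mG_2}.$$

Substituting into Eq. (7) proves the first claim. The Lipschitz assumption was used only in this last step. In the smooth case we use Lemma 1(e) instead. ∎

The square root allows the increase to be much smaller than the gap, as Shalev-Shwartz and Singer observed. The inequality is nevertheless strong enough to give the rates of independent sampling.

**Corollary 5** *Start from any feasible point.*

*(a) For $K\ge2$ passes, $\mathbb E\,\epsilon_{Km}\le e^{-K/c}\epsilon_0+c\,m\rho^2/K$.*

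*(b) Let $j\ge600\log(2+\epsilon_0/(m\rho^2))$ and run $2j$ pairs of passes. Choose one of the last $j$ pairs uniformly, and choose an iterate in it as in Thm. 4. Its expected gap is at most $c\,m\rho^2/j$.*

*(c) In the smooth case, put $\kappa=48(2+\beta)$. The iterate chosen as in Thm. 4 from pair $j+1$ has expected gap at most $\kappa(1-1/\kappa)^j\epsilon_0$.*

**Proof** Put $q_j=\mathbb E\,\epsilon_{2jm}$. By Thm. 4 and Jensen's inequality,

$$q_j-q_{j+1}\ge\min\Big\{\frac{q_j}{148},\ \frac{q_j^2}{56^2m\rho^2}\Big\}.$$

While $q$ is positive, each pair of passes therefore either multiplies $q$ by at most $1-1/148$, or raises $1/q$ by at least $1/(56^2m\rho^2)$. One of these alternatives holds for at least half of the first $j$ pairs. Hence

$$q_j\le e^{-j/296}\epsilon_0+2\cdot56^2m\rho^2/j,$$

which proves (a).

Under the condition of (b), this bound gives $q_j\le c\,m\rho^2/j$. The expected increase in the chosen pair is at most $q_j/j$, so Thm. 4 and Jensen's inequality prove (b).

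In the smooth case, Thm. 4 gives $q_{j+1}\le(1-1/\kappa)q_j$ and bounds the expected gap by $\kappa q_j$. ∎

Multiplying by $\lambda$, and using $\rho=1/(\lambda m)$ and $\lambda\epsilon_0\le1$, gives the iteration bound of Sec. 1. If the losses $\ell_i$ instead have $1$-Lipschitz gradients, then $\beta=1/(\lambda m)$ and $O((m+1/\lambda)\log(\kappa/\varepsilon))$ iterations suffice for $\varepsilon\le1$.

## 4. From a Random Iterate to All Iterates

Corollary 5 leaves open that some iterates are bad, and a stopping rule might select exactly those. To exclude this, we bound high moments of the error at each iteration. We compare a window of the pass with proximal steps on the average of the $h_i$, and we chain windows of geometrically decreasing length.

The starting point of a window depends on the examples in the window, because they were absent from the preceding steps. We remove this dependence by replacing the starting point with a conditional mean.

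We use the following inequality (Rio, 2009, Proposition 2.1). If $p\ge2$ and $\mathbb E[Y\mid X]=0$, then

$$\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2 . \tag{8}$$

The vector case follows from the scalar case by taking inner products with an independent standard Gaussian vector. In particular, a sum of $s$ martingale increments of norm at most $b$ has $L^p$ norm at most $b\sqrt{ps}$.

### 4.1 A single window

Fix the state at the start of a pass. Put $H=\frac1m\sum_i h_i$ and, for $s>0$,

$$H_s(\mathbf v)=\min_{\mathbf y}\ H(\mathbf y)+\frac{\|\mathbf y-\mathbf v\|^2}{2s}.$$

The function $H_s$ is convex in $\mathbf v$ and non-increasing in $s$. Since $H$ is $M$-Lipschitz, $H\le H_1+M^2/2$.

**Lemma 6** *Let $b\ge0$ and $1\le s\le\lceil m/2\rceil$ be integers with $b+s\le m$. For all $s'\ge s/3$, $p\ge2$ and $\theta\in\mathbb R$,*

$$\big\|(H_{s'}(\mathbf v_{b+s})-\theta)_+\big\|_{L^p}\le\big\|(H_s(\mathbf v_b)-\theta)_+\big\|_{L^p}+192\,pM^2 .$$

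**Proof** We generate the first $b+s$ entries of $\pi$ as follows. Draw a uniform sequence $J=(i_1,\dots,i_s)$ of distinct indices, and an independent uniform permutation $\sigma$. List the first $b$ entries of $\sigma$ that lie outside $J$, and then list $J$. The resulting sequence has the correct distribution. Define

$$\mathbf y_0=\mathbb E[\mathbf v_b\mid\sigma].$$

This point is independent of $J$.

*The point $\mathbf y_0$ is close to $\mathbf v_b$.* This is trivial if $b=0$. Otherwise, given $\sigma$, the point $\mathbf v_b$ depends only on the set of entries of $J$. If two such sets differ in one element, the two prefixes arise from a common sequence of length $b-1$ by one insertion each. By Lemma 1(d) and non-expansiveness, the two values of $\mathbf v_b$ differ by at most $2M$.

Reveal $i_1,\dots,i_s$ in turn. The continuations of two possible values of $i_u$ are matched by transposing those values, and this changes the set in at most one element. The Doob martingale of $\mathbf v_b$ thus has increments of norm at most $2M$, and

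$$\|\mathbf v_b-\mathbf y_0\|_{L^p}\le2M\sqrt{ps}. \tag{9}$$

*A reference path.* For $u=1,\dots,s$, let $\mathbf y_u$ minimize $H(\mathbf y)+\frac12\|\mathbf y-\mathbf y_{u-1}\|^2$. The values $H(\mathbf y_u)$ are non-increasing. For every $\mathbf y$, strong convexity gives

$$H(\mathbf y_u)-H(\mathbf y)\le\tfrac12\|\mathbf y_{u-1}-\mathbf y\|^2-\tfrac12\|\mathbf y_u-\mathbf y\|^2 .$$

Summing over $u$, and then applying Jensen's inequality, we obtain

$$H(\mathbf y_s)\le H_s(\mathbf y_0)\le\mathbb E[H_s(\mathbf v_b)\mid\sigma]. \tag{10}$$

By optimality there are subgradients $\mathbf g_{i,u}\in\partial h_i(\mathbf y_u)$, depending only on $\sigma$, whose average over $i$ is $\bar{\mathbf g}_u=\mathbf y_{u-1}-\mathbf y_u$. Each has norm at most $M$.

*The window follows the reference path.* Let $\tilde{\mathbf v}_0=\mathbf y_0$ and $\tilde{\mathbf v}_u=T_{i_u}\tilde{\mathbf v}_{u-1}$. Since $\mathbf y_u=T_i(\mathbf y_u+\mathbf g_{i,u})$ for every $i$, non-expansiveness gives

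$$\|\tilde{\mathbf v}_u-\mathbf y_u\|\le\|\tilde{\mathbf v}_{u-1}-\mathbf y_{u-1}-(\mathbf g_{i_u,u}-\bar{\mathbf g}_u)\| .$$

Fix $u$. For $0\le j<u$, let $\boldsymbol\nu_j$ be the average of $\mathbf g_{i,u}$ over $i\notin\{i_1,\dots,i_j\}$. These averages form a martingale that starts at $\bar{\mathbf g}_u$. Its increments are $(\boldsymbol\nu_{j-1}-\mathbf g_{i_j,u})/(m-j)$, and they have norm at most $4M/m$ because $j\le m/2$. Hence

$$\|\boldsymbol\nu_{u-1}-\bar{\mathbf g}_u\|_{L^p}\le4M\sqrt{ps}/m .$$

The remainder $\mathbf g_{i_u,u}-\boldsymbol\nu_{u-1}$ has norm at most $2M$, and it has mean zero given $\sigma,i_1,\dots,i_{u-1}$. By Eq. (8), the numbers $x_u=\|\tilde{\mathbf v}_u-\mathbf y_u\|_{L^p}$ satisfy

$$x_u\le\sqrt{x_{u-1}^2+4pM^2}+4M\sqrt{ps}/m .$$

Induction gives $x_u\le2M\sqrt{pu}+4Mu\sqrt{ps}/m$, so $x_s\le6M\sqrt{ps}$. Moreover, $\|\mathbf v_{b+s}-\tilde{\mathbf v}_s\|\le\|\mathbf v_b-\mathbf y_0\|$. Together with Eq. (9), this shows that for every $p\ge2$,

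$$\|\mathbf v_{b+s}-\mathbf y_s\|_{L^p}\le8M\sqrt{ps}. \tag{11}$$

Finally, the definition of $H_{s'}$ and Eq. (10) give

$$(H_{s'}(\mathbf v_{b+s})-\theta)_+\le\mathbb E\big[(H_s(\mathbf v_b)-\theta)_+\mid\sigma\big]+\frac{3}{2s}\|\mathbf v_{b+s}-\mathbf y_s\|^2 .$$

Take $L^p$ norms. Conditional expectation is a contraction, and Eq. (11) with exponent $2p$ bounds the last term by $192pM^2$. ∎

### 4.2 A single pass

**Lemma 7** *For all $t\in[m]$ and $p\ge2$,*

$$\big\|(H(\mathbf v_t)-H_{t/2}(\mathbf v_0))_+\big\|_{L^p}\le193\,pM^2\log(2m).$$

**Proof** Split the first $t$ iterations into consecutive windows, each taking half of the remaining iterations, rounded up. There are at most $\log(2m)$ windows. Each is at least a third as long as its predecessor, and the last has length one.

Apply Lemma 6 to each window with $\theta=H_{t/2}(\mathbf v_0)$. Take $s'$ to be the length of the next window, and $s'=1$ for the last one. The initial term vanishes because $H_{\lceil t/2\rceil}\le H_{t/2}$. The inequality $H\le H_1+M^2/2$ completes the proof. ∎

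### 4.3 All passes

**Theorem 8** *For every training set and every integer $K\ge1$, the reshuffled algorithm satisfies*

$$\mathbb E\sup_{t\ge Km}\mathrm{Gap}_t\le c\Big(\mathbb E\|\mathbf w_{(K-1)m}-\mathbf w^\star\|^2+\mathbb E\,\epsilon_{Km}+m\rho^2\log^2(2m)\Big).$$

*In particular, if $K\ge c\log(2+\epsilon_0/(m\rho^2))$, the left side is at most $c\,m\rho^2\log^2(2m)$.*

**Proof** Let $Z$ be the maximum of $m\,(H(\mathbf v_t)-H_{t/2}(\mathbf v_0))_+$ over all iterations of passes $K,\dots,K+m+1$, where each pass has its own $H$ and $\mathbf v_0$. This is a maximum of $m(m+2)$ variables. Lemma 7 applies to each of them, conditionally on the earlier passes. Taking $p=2+\log(m(m+2))$ gives

$$\mathbb EZ\le c\,m\rho^2\log^2(2m).$$

By Eq. (3), within a pass we have $mH(\mathbf v)=P(\mathbf v)-D(\mathbf a)-\frac12\|\mathbf v-\mathbf v_0\|^2$. In each of the passes above, it follows that for all $t\in[m]$ and all $\mathbf y$,

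$$P(\mathbf v_t)\le P(\mathbf y)+\tfrac12\|\mathbf v_t-\mathbf v_0\|^2+\frac mt\|\mathbf y-\mathbf v_0\|^2+Z . \tag{12}$$

Put $\Delta^2=\max\{\|\mathbf w_{(K-1)m}-\mathbf w^\star\|^2,\ 2\epsilon_{Km}\}$. By Eq. (4), the point $\mathbf w_{(K-1)m}$ and all iterates from time $Km$ onward lie within $\Delta$ of $\mathbf w^\star$.

Eq. (12) with $t=m$ and $\mathbf y=\mathbf w^\star$ shows that each of these passes ends with $P\le P(\mathbf w^\star)+3\Delta^2+Z$. With $\mathbf y=\mathbf v_0$, it shows that during passes $K+1,\dots,K+m+1$ the value of $P$ exceeds its value at the start of the pass by at most $2\Delta^2+Z$. Writing $t_1=(K+m+1)m$, we conclude that

$$\mathrm{Gap}_t\le6\Delta^2+2Z\qquad\text{for }Km\le t\le t_1 .$$

For $t\ge t_1$ we use $\|\mathbf w^\star\|\le m\rho$, the Lipschitz property and Eq. (4):

$$\mathrm{Gap}_t\le2m\rho\|\mathbf w_t-\mathbf w^\star\|+\tfrac12\|\mathbf w_t-\mathbf w^\star\|^2+\epsilon_t\le m\rho^2+2(m+1)\epsilon_{t_1}.$$

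Corollary 5(a), applied to the $m+1$ passes after time $Km$, gives

$$(m+1)\,\mathbb E\,\epsilon_{t_1}\le c\,(\mathbb E\,\epsilon_{Km}+m\rho^2).$$

This proves the first claim. The second follows from Eq. (4) and Corollary 5(a). ∎

## 5. Generalization

We return to the loss of Eq. (1), with one graph per example. Throughout this section the examples are i.i.d., $0<\|\mathbf x\|\le R$, and all feedback differences are at most $\Gamma$. The run starts from zero. Let $\mathcal L(\mathbf w)$ be the risk, that is, the expected loss on a new example, and let $\mathcal L^\star=\inf\mathcal L$. Expectations are over both the sample and the permutations.

### 5.1 The first pass

**Proposition 9** *The first pass satisfies $\mathbb E D_m\ge Cm\mathcal L^\star-mC^2R^2$. Consequently, for every fixed $\mathbf u$,*

$$\mathbb E\,\epsilon_m\le\mathbb E[P(\mathbf u)-D_m]\le A(\mathbf u):=Cm(\mathcal L(\mathbf u)-\mathcal L^\star)+\tfrac12\|\mathbf u\|^2+mC^2R^2 .$$

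**Proof** In the first pass $D_0=0$ and $h_i=f_i$. By the Lipschitz property, the increase at iteration $t$ is at least $f_{\pi(t)}(\mathbf w_{t-1})-\rho^2/2$. The example visited is independent of $\mathbf w_{t-1}$, so this quantity has expectation at least $C\mathcal L^\star-C^2R^2$. Sum over $t$ and use $\mathbb EP(\mathbf u)=\frac12\|\mathbf u\|^2+Cm\mathcal L(\mathbf u)$. ∎

This gives a sufficient condition for the collapse of the dual increase. Suppose that $\mathcal L^\star>0$ is attained at norm at most $B$, and take $C=B/(R\sqrt m)$. In expectation, the first pass gains at least $(B/R)\mathcal L^\star\sqrt m-B^2$, while all later passes together gain at most $\frac32B^2$.

The collapse alone does not justify stopping. Eq. (4) only places the later iterates within distance $O(B)$ of the optimum.

### 5.2 Stopping at any time

Put $\Lambda=\log^2(2m)\log(2mk)$. The following consequence of known covering bounds is proved in Appendix B.

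**Lemma 10** *With $\lambda=1/(Cm)$, we have $\mathbb E\sup_{\mathbf w}\big(\mathcal L(\mathbf w)-\lambda P(\mathbf w)\big)\le c\,CR^2\Lambda$.*

**Theorem 11** *Under the assumptions of this section, the reshuffled algorithm satisfies, for every $C>0$ and every fixed $\mathbf u$,*

$$\mathbb E\sup_{t\ge m}\mathcal L(\mathbf w_t)-\mathcal L^\star\le c\Big(\mathcal L(\mathbf u)-\mathcal L^\star+\frac{\|\mathbf u\|^2}{Cm}+CR^2\Lambda\Big). \tag{13}$$

*If $K\ge c\log(2+\Gamma/(CR^2))$, then also*

$$\mathbb E\sup_{t\ge Km}\mathcal L(\mathbf w_t)\le\mathcal L(\mathbf u)+\frac{\|\mathbf u\|^2}{2Cm}+c\,CR^2\Lambda . \tag{14}$$

**Proof** Weak duality gives $P(\mathbf w_t)\le P(\mathbf u)+\mathrm{Gap}_t$. By Lemma 10, for every $K\ge1$,

$$\mathbb E\sup_{t\ge Km}\mathcal L(\mathbf w_t)\le\mathcal L(\mathbf u)+\frac{\|\mathbf u\|^2}{2Cm}+c\,CR^2\Lambda+\frac{1}{Cm}\,\mathbb E\sup_{t\ge Km}\mathrm{Gap}_t .$$

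We have $\epsilon_0\le Cm\Gamma$ and $\rho^2=2C^2R^2$. Eq. (14) therefore follows from the second claim of Thm. 8, applied conditionally on the sample.

For Eq. (13), take $K=1$. Eq. (3) at a dual optimum gives $\frac12\|\mathbf u-\mathbf w^\star\|^2\le P(\mathbf u)-D_m$. Proposition 9 then yields

$$\mathbb E\|\mathbf w^\star\|^2\le4A(\mathbf u)+2\|\mathbf u\|^2\le8A(\mathbf u).$$

Since $\mathbf w_0=\mathbf 0$ and $\mathbb E\,\epsilon_m\le A(\mathbf u)$, Thm. 8 bounds the expected supremum of the gap by $c\,(A(\mathbf u)+mC^2R^2\Lambda)$. ∎

Suppose that the risk has a minimizer of norm at most $B$, and take $C=B/(R\sqrt{m\Lambda})$. The supremum in Eq. (13) is inside the expectation. Thus every finite random index $\tau\ge m$, however it depends on the data and on the run, satisfies

$$\mathbb E\,\mathcal L(\mathbf w_\tau)-\mathcal L^\star\le c\,BR\sqrt{\Lambda/m}.$$

If there is no such minimizer, Eq. (14) gives the same bound relative to the best ranker of norm at most $B$, after logarithmically many passes.

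### 5.3 Reusing the order

Since the examples are i.i.d., one might expect a single shuffle to suffice. It does not.

**Theorem 12** *Let $k=2$, $n=1$, $\boldsymbol\gamma=(1,0)$ and $E=\{(1,2)\}$, and let $x$ be uniform on $\{\frac12,1\}$. Use the same random permutation in every pass. Suppose that $m\to\infty$, $C\to0$ and $Cm\to\infty$. Then $\mathcal L(\mathbf w_m)=\mathcal L(\mathbf w^\star)=0$ with probability tending to one, while*

$$\mathcal L\big(\mathbf w_{m+\lfloor1/(2C)\rfloor}\big)\to\tfrac18\quad\text{in probability}.$$

**Proof** Number the examples in the order of their visits and put $\omega=w^1-w^2$. The loss is $(1-\omega x)_+$. The algorithm maintains $\omega=2\sum_i\alpha_ix_i$ with $\alpha_i\in[0,C]$. A visit replaces $\alpha_i$ by the point of $[0,C]$ nearest to $\alpha_i+(1-\omega x_i)/(2x_i^2)$.

With probability tending to one, at least $2/C$ examples have $x_i=\frac12$. We work on this event. At a given $\omega$, the least value of $P$ is $\omega^2/4+C\sum_i(1-\omega x_i)_+$. This is minimized at $\omega=2$, where the risk is zero.

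In the first pass, $\omega$ never decreases and never exceeds $2$. Each example with $x_i=\frac12$ replaces $\omega$ by $\min\{2,\omega+C\}$. The pass therefore ends at $\omega=2$.

Let $N=\lfloor1/(2C)\rfloor$, and let $N_1$ count the indices $i\le N$ with $x_i=1$. Since $2CN\le1$, the first pass sets $\alpha_i=C$ for all $i\le N$.

During the first $N$ iterations of the second pass, $\omega$ cannot increase, and removing contributions lowers it by at most $2CN\le1$. So it stays in $[1,2]$. Each example with $x_i=1$ is therefore reset to $\alpha_i=0$, while each example with $x_i=\frac12$ keeps $\alpha_i=C$.

At time $m+N$ we thus have $\omega=2-2CN_1$, and the risk is $CN_1/2$. By the law of large numbers, $CN_1\to\frac14$ in probability. ∎

For this distribution and $C=1/\sqrt m$, Thm. 11 shows that under reshuffling the expected risk of the worst iterate after the first pass tends to zero.

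## 6. Discussion

We showed that reshuffled soft projections attain the known convergence bounds of independent sampling, and that under the assumptions of Sec. 5 they may be stopped at any time after one pass. We did not try to optimize the constants.

Several questions remain. Thm. 4 concerns the expected increase, and a high-probability version for the observed increase would provide a stopping test at any accuracy. Thm. 8 controls all iterates at accuracy $\log^2(2m)/(\lambda m)$, whereas the finer rate $1/(\lambda t)$ is proved only for a randomly chosen iterate. The failure in Thm. 12 occurs inside a pass, and we do not know whether a fixed order is safe at the ends of passes. Finally, our arguments do not apply to the greedy rule.

## Appendix A. Proof of Lemma 1

We use the standard facts that a proximal map is non-expansive, that $\mathbf v-T\mathbf v\in\partial h(T\mathbf v)$, and that $e$ is convex with gradient $\mathbf v-T\mathbf v$ (Moreau, 1965). Write $\mathbf d=\mathbf v-T\mathbf v$, so that $e(\mathbf v)=h(T\mathbf v)+\frac12\|\mathbf d\|^2$.

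Part (a) follows from $h\ge0$. For (b),

$$e(\mathbf v)\le h(T\mathbf z)+\tfrac12\|T\mathbf z-\mathbf v\|^2\le h(T\mathbf z)+\|T\mathbf z-\mathbf z\|^2+\|\mathbf z-\mathbf v\|^2\le 2e(\mathbf z)+\|\mathbf z-\mathbf v\|^2 .$$

For (c), convexity of $e$ gives

$$\|T\mathbf v-\mathbf z\|^2=\|\mathbf v-\mathbf z\|^2+2\mathbf d\cdot(\mathbf z-\mathbf v)+\|\mathbf d\|^2\le\|\mathbf v-\mathbf z\|^2+2e(\mathbf z)-2e(\mathbf v)+\|\mathbf d\|^2,$$

and we apply (a).

For (d), the subgradient $\mathbf d$ has norm at most $M$, and $h(\mathbf v)\le h(T\mathbf v)+M\|\mathbf d\|$. For (e), we have $\nabla h(T\mathbf v)=\mathbf d$, so $h(\mathbf v)\le h(T\mathbf v)+(1+\beta/2)\|\mathbf d\|^2\le(2+\beta)e(\mathbf v)$. ∎

## Appendix B. Proof of Lemma 10

The covering argument follows Lei et al. (2019). We use Theorem 4 of Zhang (2002). It states that on any $N$ vectors of norm at most $R$, the linear functions of norm at most $r$ have an $\ell_\infty$ cover at scale $\delta$ whose logarithmic size is at most

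$$36(rR/\delta)^2\log\big(2\lceil4rR/\delta+2\rceil N+1\big).$$

Apply this to the $N=mk$ scores of the sample. The loss is $2$-Lipschitz in the maximum norm of the scores. For $\delta\ge rR/\sqrt m$, the class $\{\ell(\mathbf w)-\ell(\mathbf 0):\|\mathbf w\|\le r\}$ therefore has covering numbers satisfying $\log\mathcal N(\delta)\le c(rR/\delta)^2\log(2mk)$.

Let $\hat{\mathcal L}$ be the empirical risk, and define

$$V(\mathbf w)=\mathcal L(\mathbf w)-\hat{\mathcal L}(\mathbf w)-\mathcal L(\mathbf 0)+\hat{\mathcal L}(\mathbf 0),\qquad Y_r=\sup_{\|\mathbf w\|\le r}V(\mathbf w)\ge0 .$$

Put $\eta=R\sqrt{\Lambda/m}$. Symmetrization and Dudley's entropy bound give

$$\mathbb EY_r\le\frac{c}{\sqrt m}\Big(rR+\int_{rR/\sqrt m}^{2rR}\sqrt{\log\mathcal N(\delta)}\,d\delta\Big)\le c\,r\eta .$$

Changing one example changes $Y_r$ by at most $2\sqrt2\,rR/m$. Eq. (8), applied to the Doob martingale of $Y_r$, then gives $\|Y_r\|_{L^4}\le c\,r\eta$.

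Let $r_j=2^j\eta/\lambda$. Splitting according to the norm of $\mathbf w$,

$$\sup_{\mathbf w}\Big(V(\mathbf w)-\frac\lambda2\|\mathbf w\|^2\Big)\le Y_{r_0}+\sum_{j\ge1}\Big(Y_{r_j}-\frac{\lambda r_j^2}{8}\Big)_+ .$$

For $y\ge0$ and $a>0$ we have $(y-a)_+\le y^4/a^3$. Hence the $j$th summand has expectation at most $c\,4^{-j}\eta^2/\lambda$, and the total expectation is at most $c\,\eta^2/\lambda=c\,CR^2\Lambda$.

Finally, $\mathcal L(\mathbf w)-\lambda P(\mathbf w)$ differs from $V(\mathbf w)-\frac\lambda2\|\mathbf w\|^2$ by $\mathcal L(\mathbf 0)-\hat{\mathcal L}(\mathbf 0)$, which has mean zero. ∎
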